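\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Hausdorff dimension of collision times of multivariate Bessel processes, one wall at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Bessel process, or radial Dunkl process, is a diffusion in a Weyl chamber whose walls repel it with strengths prescribed by a multiplicity function $k$. Hufnagel and Andraus showed that, for a reduced root system and positive $k$, its collision times with the boundary almost surely have Hausdorff dimension $\max\{0,1/2-\min k\}$. We give a short proof of this theorem, valid for every starting point in the closed chamber. We show that, from any fixed positive time on, the squared distance to the hyperplane of one wall becomes a classical squared Bessel process after multiplication by an integrating factor and a continuously differentiable time change of speed at least one. This identity yields the upper and the lower bound together, and it gives the dimension for each wall separately. No comparison theorem and no result on multiple collisions is needed.
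\end{abstract}

\section{Introduction and main result}\label{sc:intro}

Multivariate Bessel processes, also called radial Dunkl processes \cite{RoslerVoit98}, form a family of diffusions indexed by a root system $R$ and a multiplicity function $k$. In rank one they are the classical Bessel processes of index $k-1/2$, and the root systems of types $A$ and $B$ lead to the Dyson model and to the square roots of the Wishart-Laguerre processes. Each of them moves in a Weyl chamber $W$, a cone with one wall $\partial W^\beta$ for each simple root $\beta$. The drift is singular at the walls and points away from them, but a wall is nevertheless reached when its multiplicity is below $1/2$ \cite{Demni09, Lepingle10}. In the Dyson model these visits are collisions of particles, and the Hausdorff dimension of the set of visiting times measures how frequent they are.

Hufnagel and Andraus computed this dimension first in type $A$ \cite{HA24} and then for all reduced root systems \cite{HA23}. For the upper bound, they transform the squared alternating polynomial of the process by a time change and compare it with a squared Bessel process. The speed of their clock vanishes where two walls meet, so the bi-Lipschitz property of the time change rests on the fact that such points are avoided at positive times, which is a theorem of L\'epingle \cite{Lepingle10}. Their lower bound comes from a second comparison, this time for the distance to a wall. More recently, Andraus, Hufnagel and Ma{\l}ecki \cite{AHM25} obtained dimension bounds for systems of types $A$, $B$ and $D$ with variable coefficients. They first exclude multiple collisions by means of symmetric polynomials and then make local comparisons with squared Bessel processes.

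Our purpose is to give a simpler proof of the main theorem of \cite{HA23}, which is the second formula in the following statement.

\begin{theorem}\label{th:main}
Let $X$ be the multivariate Bessel process associated to a reduced root system $R$ and a multiplicity function $k:R\to(0,\infty)$, started at any point of the closed Weyl chamber $W$. Then, almost surely,
\begin{equation}\label{eq:wall}
\dim\big(X^{-1}(\partial W^\beta)\big)=\max\Big\{0,\frac12-k(\beta)\Big\}
\end{equation}
for every simple root $\beta$, and
\begin{equation}\label{eq:main}
\dim\big(X^{-1}(\partial W)\big)=\max\Big\{0,\frac12-\min_{\alpha\in R}k(\alpha)\Big\}.
\end{equation}
\end{theorem}

Formula \eqref{eq:wall} says that the dimension attached to a wall depends only on the multiplicity of that wall. In the Dyson model, for instance, every pair of neighboring particles has collision times of dimension $\max\{0,1/2-k\}$, as was already observed in \cite{HA24}.

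The proof starts from a computation that goes back to Demni \cite[Proposition 1]{Demni09} and appears in \cite[Lemma 4.3]{HA23}: the distance to the hyperplane of a wall satisfies the Bessel equation with an extra negative drift. In those papers the extra term is discarded, which leaves an inequality. We keep it. It equals minus the distance itself times a nonnegative rate, so an integrating factor removes it, provided that the rate is integrable in time. The rate is a sum of terms that are each singular to first order along two \emph{different} hyperplanes, and the transition density shows at once that such terms are integrable. A time change then produces an exact Bessel process. There is thus no need to separate upper from lower bounds or uniform from non-uniform multiplicities, and it is irrelevant whether the process visits the intersections of walls. As in \cite{HA23}, the dimension of the zero set of the one-dimensional Bessel process is taken as known.

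Combining an integrating factor with a time change is the classical way of turning a squared radial Ornstein-Uhlenbeck process into a squared Bessel process \cite{GJY03}. With a random factor, it is also used in \cite[Proposition 4.4]{AHMM26} for the product of the squared gaps between a Loewner image and its drivers, up to the first collision. What we add is that, for the distance to a wall, the factor stays finite through all collisions.

In Section~\ref{sc:setting} we fix the notation and list the standard facts that we use. Section~\ref{sc:wall} contains the reduction to a squared Bessel process for a single wall, and in Section~\ref{sc:boundary} we deduce Theorem~\ref{th:main}.

\section{Setting, definitions, and properties}\label{sc:setting}

\subsection{Multivariate Bessel process}

Let $\sigma_\alpha y:=y-2\ip{\alpha}{y}\alpha/\|\alpha\|^2$ be the reflection along $\alpha\in\R^N\setminus\{0\}$. A \emph{reduced root system} is a nonempty finite set $R\subset\R^N\setminus\{0\}$ with $\sigma_\alpha R=R$ and $R\cap\R\alpha=\{\pm\alpha\}$ for all $\alpha\in R$. It need not be crystallographic or span $\R^N$. The reflections $\sigma_\alpha$ generate a group $G$, and a \emph{multiplicity function} is a $G$-invariant map $k:R\to(0,\infty)$. We fix a positive subsystem $R_+$ with simple system $\Delta$, and we define the closed \emph{Weyl chamber} and its \emph{walls} by
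\[
W:=\{y\in\R^N \mid \ip{\alpha}{y}\geq0\ \ \forall\alpha\in R_+\},\qquad
\partial W^\beta:=\{y\in W\mid \ip{\beta}{y}=0\},\quad\beta\in\Delta.
\]
We need three elementary properties \cite[Sections 1.3--1.5]{Humphreys}.
\begin{itemize}
\item[(R1)] Positive roots are nonnegative combinations of simple roots, whence $\partial W=\bigcup_{\beta\in\Delta}\partial W^\beta$.
\item[(R2)] For $\beta\in\Delta$, the reflection $\sigma_\beta$ permutes $R_+\setminus\{\beta\}$.
\item[(R3)] Every $G$-orbit in $R$ contains a simple root, whence $\min_\Delta k=\min_R k$.
\end{itemize}

Let $B$ be a standard Brownian motion in $\R^N$ with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. The \emph{multivariate Bessel process} started at $x\in W$ is the unique continuous $W$-valued strong solution of the stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
\ud X(t)=\ud B(t)+\sum_{\alpha\in R_+}k(\alpha)\frac{\alpha}{\ip{\alpha}{X(t)}}\intd t,\qquad X(0)=x,
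\end{equation}
see \cite[Theorem 1]{Demni09}. Neither $W$ nor \eqref{eq:SDE} depends on the lengths of the roots, so from now on we assume that $\|\alpha\|=1$ for all $\alpha\in R$.

For $t>0$, the law of $X(t)$ has the density \cite{Rosler98, RoslerVoit98}
\[
p_k(t,y\mid x)=\frac{e^{-(\|x\|^2+\|y\|^2)/2t}}{c_k\,t^{N/2}}\,D_k\Big(\frac{x}{\sqrt t},\frac{y}{\sqrt t}\Big)\prod_{\alpha\in R_+}\Big\langle\alpha,\frac{y}{\sqrt t}\Big\rangle^{2k(\alpha)},\qquad y\in W.
\]
Here $c_k>0$ is a constant, and all we need to know about the Dunkl-Bessel function $D_k$ is that $0\leq D_k(x,y)\leq e^{\|x\|\|y\|}$ \cite[Section 5]{Rosler99}. Since $(\|y\|-\|x\|)^2\geq\|y\|^2/2-\|x\|^2$, it follows that for $0<\varepsilon<T<\infty$ there is a constant $C$, depending also on $x$, $R$ and $k$, with
\begin{equation}\label{eq:density}
p_k(t,y\mid x)\leq C\,e^{-\|y\|^2/4T}\prod_{\alpha\in R_+}\ip{\alpha}{y}^{2k(\alpha)},\qquad t\in[\varepsilon,T],\ y\in W.
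\end{equation}
The existence of a density and Fubini's theorem also show that, almost surely, $X(t)$ lies in the interior of $W$ for Lebesgue-almost every $t$.

\subsection{Hausdorff dimension}

We write $\dim$ for the Hausdorff dimension, with $\dim(\emptyset)=0$, and we use the following facts.
\begin{itemize}
\item[(H1)] \emph{Countable stability} \cite[Section 2.2]{Falconer}: $\dim\big(\bigcup_nE_n\big)=\sup_n\dim(E_n)$ for any sequence of sets.
\item[(H2)] \emph{Invariance} \cite[Corollary 2.4]{Falconer}: bi-Lipschitz maps preserve $\dim$. By (H1), so does any map on a closed half-line that is bi-Lipschitz on compact intervals.
\item[(H3)] \emph{Zeros of the classical Bessel process}: let $\delta>0$, and let $Z$ be a squared Bessel process of dimension $\delta$, that is, the pathwise unique nonnegative solution of
\[\ud Z(u)=2\sqrt{Z(u)}\intd\widetilde B(u)+\delta\intd u\]
for a one-dimensional Brownian motion $\widetilde B$. Then, whatever the initial value, $\dim\big(Z^{-1}(0)\big)=\max\{0,1-\delta/2\}$ almost surely.
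\end{itemize}
In (H3), the process has no zeros at positive times if $\delta\geq2$, and it reaches zero almost surely if $\delta<2$ \cite[Chapter XI, \S1]{RevuzYor}. In the latter case the strong Markov property reduces the statement to $Z(0)=0$, for which see \cite[Section 4]{LiuXiao98}.

\section{A single wall}\label{sc:wall}

Throughout this section we fix $\beta\in\Delta$ and $\varepsilon>0$. For $y$ in the interior of $W$ we define the rate
\begin{equation}\label{eq:rate}
A(y):=\sum_{\substack{\alpha\in R_+\setminus\{\beta\}\\ \ip{\alpha}{\beta}\neq0}}\frac{k(\alpha)\ip{\alpha}{\beta}^2}{\ip{\alpha}{y}\ip{\sigma_\beta\alpha}{y}},
\end{equation}
and we set $A:=0$ on $\partial W$. In each term, $\sigma_\beta\alpha$ is a positive root by (R2), and it differs from $\alpha$ because $\ip{\alpha}{\beta}\neq0$. In particular, $A\geq0$. We first check that the rate is integrable along the path. Integrals with a single root in the denominator occur in the same way in the work of Gallardo and Yor on the jumps of Dunkl processes \cite{GallardoYor06}.

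\begin{lemma}\label{lm:integrable}
Almost surely, $\int_\varepsilon^TA(X(t))\intd t<\infty$ for all $T\in(\varepsilon,\infty)$.
\end{lemma}

\begin{proof}
It is enough to fix an integer $T>\varepsilon$ and two distinct roots $\alpha,\gamma\in R_+$, and to bound the expectation of $1/(\ip{\alpha}{X(t)}\ip{\gamma}{X(t)})$ uniformly in $t\in[\varepsilon,T]$. As $R$ is reduced, $\alpha$ and $\gamma$ are linearly independent, so there are linear coordinates $v$ on $\R^N$ with $v_1=\ip{\alpha}{y}$ and $v_2=\ip{\gamma}{y}$. In \eqref{eq:density}, the factors that belong to the remaining roots grow at most polynomially and can be absorbed into the Gaussian. Hence, with constants $C',c>0$ that do not depend on $t\in[\varepsilon,T]$,
\[
\E\bigg[\frac{1}{\ip{\alpha}{X(t)}\ip{\gamma}{X(t)}}\bigg]\leq C'\int_{\R^N}|v_1|^{2k(\alpha)-1}\,|v_2|^{2k(\gamma)-1}\,e^{-c\|v\|^2}\intd v.
\]
The integral is finite because both exponents exceed $-1$.
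\end{proof}

By this lemma we can define, for $t\geq\varepsilon$, the integrating factor and the clock
\[
F(t):=\exp\Big(2\int_\varepsilon^tA(X(\tau))\intd\tau\Big),\qquad s(t):=\int_\varepsilon^tF(\tau)\intd\tau.
\]
The process $F$ is adapted, continuous and nondecreasing, with $F(\varepsilon)=1$. Consequently,
\begin{equation}\label{eq:clock}
t-t'\leq s(t)-s(t')\leq F(T)\,(t-t'),\qquad\varepsilon\leq t'\leq t\leq T,
\end{equation}
and $s$ is a continuously differentiable bijection from $[\varepsilon,\infty)$ onto $[0,\infty)$.

\begin{lemma}\label{lm:bessel}
There is a squared Bessel process $Z$ of dimension $2k(\beta)+1$ such that, almost surely,
\begin{equation}\label{eq:representation}
F(t)\ip{\beta}{X(t)}^2=Z(s(t))\qquad\text{for all }t\geq\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
We begin with the component of the drift along $\beta$. By (R2), a sum over $R_+\setminus\{\beta\}$ does not change if $\alpha$ is replaced by $\sigma_\beta\alpha$. Under this replacement $k(\alpha)$ is preserved and $\ip{\alpha}{\beta}$ changes sign. Averaging the two versions of the sum gives, for $y$ in the interior of $W$,
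\[
\sum_{\alpha\in R_+\setminus\{\beta\}}\frac{k(\alpha)\ip{\alpha}{\beta}}{\ip{\alpha}{y}}
=\frac12\sum_{\alpha\in R_+\setminus\{\beta\}}k(\alpha)\ip{\alpha}{\beta}\bigg(\frac{1}{\ip{\alpha}{y}}-\frac{1}{\ip{\sigma_\beta\alpha}{y}}\bigg)
=-\ip{\beta}{y}A(y),
\]
where the last step uses $\ip{\sigma_\beta\alpha}{y}-\ip{\alpha}{y}=-2\ip{\alpha}{\beta}\ip{\beta}{y}$.

Now put $Q:=\ip{\beta}{X}^2$ and $B_\beta:=\ip{\beta}{B}$, so that $\sqrt Q=\ip{\beta}{X}$ and $B_\beta$ is a standard Brownian motion. Since $X(t)$ is an interior point for almost every $t$, the It\^o formula, \eqref{eq:SDE} and the identity above yield
\[
\ud Q(t)=2\sqrt{Q(t)}\intd B_\beta(t)+(2k(\beta)+1)\intd t-2A(X(t))\,Q(t)\intd t.
\]
Multiplication by $F$ cancels the last term, because $\ud F(t)=2A(X(t))F(t)\intd t$. In terms of the continuous local martingale $M(t):=\int_\varepsilon^t\sqrt{F(\tau)}\intd B_\beta(\tau)$, whose quadratic variation is $s(t)$, we obtain
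\[
\ud(FQ)(t)=2\sqrt{(FQ)(t)}\intd M(t)+(2k(\beta)+1)\intd s(t),\qquad t\geq\varepsilon.
\]
By the Dambis-Dubins-Schwarz theorem, $\widetilde B:=M\circ s^{-1}$ is a Brownian motion in the filtration $(\mathcal F_{s^{-1}(u)})_{u\geq0}$. The time change rule for stochastic integrals (see \cite[Chapter V, \S1]{RevuzYor} for both results) then shows that $Z:=(FQ)\circ s^{-1}$ satisfies
\[
Z(u)=Q(\varepsilon)+2\int_0^u\sqrt{Z(r)}\intd\widetilde B(r)+(2k(\beta)+1)\,u,\qquad u\geq0.
\]
This is the squared Bessel equation of dimension $2k(\beta)+1$, with the $\mathcal F_\varepsilon$-measurable initial value $Q(\varepsilon)$.
\end{proof}

\section{The entire boundary}\label{sc:boundary}

It remains to read off the zeros from \eqref{eq:representation} and to collect the walls.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\beta\in\Delta$ and $\varepsilon>0$. Since $F$ is finite and positive, Lemma~\ref{lm:bessel} shows that $s$ maps $X^{-1}(\partial W^\beta)\cap[\varepsilon,\infty)$ onto $Z^{-1}(0)$. By \eqref{eq:clock}, (H2) and (H3),
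\[
\dim\big(X^{-1}(\partial W^\beta)\cap[\varepsilon,\infty)\big)=\dim\big(Z^{-1}(0)\big)=\max\Big\{0,\frac12-k(\beta)\Big\}
\]
almost surely. We take the union over $\varepsilon=1/n$, $n\in\N$. This omits at most the time $0$, so (H1) gives \eqref{eq:wall}. Finally, (R1), (H1) and (R3) imply that, almost surely,
\[
\dim\big(X^{-1}(\partial W)\big)=\max_{\beta\in\Delta}\,\dim\big(X^{-1}(\partial W^\beta)\big)=\max\Big\{0,\frac12-\min_{\alpha\in R}k(\alpha)\Big\}.\qedhere
\]
\end{proof}

\begin{remark}
The hitting criterion of \cite{Demni09, Lepingle10} was not used, and it follows from the argument. If $k(\beta)<1/2$, then $X^{-1}(\partial W^\beta)$ almost surely has positive dimension, so the wall is reached at positive times. If $k(\beta)\geq1/2$, then $Z$ has no zeros at positive times, and letting $\varepsilon\downarrow0$ shows that $X$ almost surely avoids $\partial W^\beta$ after time $0$.
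\end{remark}

\end{document}
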